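\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}^N_K}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\wto}{\xrightarrow{\ \mathrm{w}\ }}
\newcommand{\pto}{\xrightarrow{\ \mathrm{p}\ }}

\title{A short proof of the monotone path theorem for moment constrained optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moment Constrained Optimal Transport (MCOT) replaces the marginal constraints of a transport problem by $N$ moment constraints. Restricting it to measures made of $K$ weighted particles gives a non-convex problem. Alfonsi, Coyaud and Ehrlacher proved that, for $K\ge 2N+6$, any two feasible points of this problem are joined by a feasible polygonal chain along which the cost is monotone. We give a short proof that uses one linear dependence and one counting inequality, and needs no lemma on permutations of the particles. It works for $K\ge 2N+4$, allows infinite costs, and produces an explicit chain of seven segments. Six segments are not enough in general.
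\end{abstract}

\tableofcontents

\section{Introduction}

Multimarginal optimal transport with Coulomb cost describes the strictly correlated limit of Density Functional Theory~\cite{CFK,Lewin}. The unknown is a probability measure on $(\R^d)^M$, where $M$ is the number of electrons, so the size of a grid discretization grows exponentially with~$M$.

\medskip

The Moment Constrained Optimal Transport (MCOT) relaxation of~\cite{ACEL} avoids grids by prescribing only $N$ moments of the marginal law; see~\cite{DNP} for recent developments. It has minimizers with few atoms, which suggests optimizing the weights and positions of $K$ Dirac masses. This \emph{particle problem} is not convex. Nevertheless, Alfonsi, Coyaud and Ehrlacher~\cite[Theorem~1]{ACE} proved that, if $K\ge 2N+6$, any two of its feasible points are joined by a feasible polygonal chain with monotone cost.\footnote{All references to~\cite{ACE} are to the preprint of February 2021.}

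Their proof, the only one we know of, has three parts. Tchakaloff's theorem reduces each endpoint to $N+3$ particles of positive weight. A permutation lemma~\cite[Lemma~5]{ACE} then brings these two groups to opposite ends of the list of particles. It realizes an arbitrary permutation at constant cost, one transposition at a time, with three or seven segments per transposition according to the case. Finally, a path of five segments joins the rearranged endpoints.

\medskip

The contribution of this note is to remove the permutation lemma and the rearrangement altogether. The only obstacle to interpolating between the reduced endpoints is the set of particles used by \emph{both}. By inclusion--exclusion, at least as many particles are used by \emph{neither}, and these can take over all the shared ones in a single transfer. We also replace Tchakaloff's theorem by the classical elimination step from the proof of Carath\'eodory's theorem~\cite[Section~17]{Rock}, which we write out. The proof then relies on no outside result, and the whole path fits in one formula. It has seven segments whatever $N$ and $K$ are, which is the least possible number.

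\medskip

We keep from~\cite{ACE} the plan of reducing both endpoints and then interpolating the weights, and five of our segments correspond to theirs. Transferring weight to an idle copy is a familiar device for neural networks; see for instance~\cite{Kud,Ng}. The closest construction is the seven-segment path of Shevchenko and Mondelli~\cite[Lemma~A.1]{SM}, based on~\cite{Kud}. It joins two networks that are assumed to tolerate the removal of half of their neurons, with an upper bound on the loss along the way. Kim, Mishkin and Pilanci~\cite[Theorem~2]{KMP} connect the minimizers of a regularized network once its width reaches a sum of two support sizes. Like~\cite{ACE}, they carry out permutations through an empty slot.

\medskip

The results are stated in Section~\ref{sec:results}. Section~\ref{sec:proof} contains the entire proof of the theorem. Section~\ref{sec:complements} derives its consequences for minimizers and gives two examples that show its limits.

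\section{Monotone paths for MCOT particle problems}\label{sec:results}

This section fixes the notation, which is that of~\cite{ACE}, and then presents the results.

\subsection{The particle problem}\label{sec:setting}

Let $d,M,N,K$ be positive integers. The data are:
\begin{itemize}
\item a probability measure $\mu$ on $\R^d$, and continuous $\mu$-integrable test functions $\phi_1,\dots,\phi_N:\R^d\to\R$, with moments $\mu_n:=\int\phi_n\,d\mu$;
\item a symmetric lower semi-continuous cost $c:(\R^d)^M\to[0,+\infty]$;
\item a continuous non-decreasing function $\theta:\R_+\to\R_+$ tending to $+\infty$, with $|\phi_n(x)|\le C(1+\theta(|x|))^s$ for some $C>0$ and $s\in(0,1)$;
\item a positive real number $A\ge\int\theta(|x|)\,d\mu(x)$.
\end{itemize}
For $X=(x_1,\dots,x_M)\in(\R^d)^M$, put
\[
\varphi_n(X):=\frac1M\sum_{m=1}^M\phi_n(x_m),\qquad \vartheta(X):=\frac1M\sum_{m=1}^M\theta(|x_m|).
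\]
Consider weights $W=(w_k)_{1\le k\le K}\in\R_+^K$ and positions $Y=(X^k)_{1\le k\le K}\in((\R^d)^M)^K$. We call the pair $(W,Y)$ \emph{feasible}, and write $(W,Y)\in\cU$, if
\begin{equation}\label{eq:constraints}
\sum_{k=1}^K w_k=1,\qquad \sum_{k=1}^K w_k\varphi_n(X^k)=\mu_n\quad(1\le n\le N),\qquad \sum_{k=1}^K w_k\vartheta(X^k)\le A.
\end{equation}
The particle problem is to minimize over $\cU$ the cost
\begin{equation}\label{eq:cost}
\cI(W,Y):=\sum_{k=1}^K w_k\,c(X^k)\in[0,+\infty],
\end{equation}
where $0\cdot\infty=0$. Both feasibility and cost depend only on the measure $\sum_k w_k\delta_{X^k}$. The \emph{support} of $W$ is the set of indices $k$ with $w_k>0$.

\subsection{Properties of the feasible set and of the minimizers}

The following statement contains~\cite[Theorem~1]{ACE}, which assumes $K\ge 2N+6$ and does not bound the number of segments.

\begin{theorem}\label{thm:main}
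Let $K\ge 2N+4$ and $(W_0,Y_0),(W_1,Y_1)\in\cU$. There is a polygonal chain $\psi:[0,1]\to\cU$ from $(W_0,Y_0)$ to $(W_1,Y_1)$, with at most seven segments, such that $t\mapsto\cI(\psi(t))$ is monotone.
\end{theorem}

In words, the path is as follows. At each end, one segment concentrates the mass on at most $N+2$ particles. Starting from the first end, every particle that is also needed at the other end is joined by a spare particle and hands its weight over to it. The particles needed at the other end are now weightless, so they can travel to their destinations. The mass is then shifted onto them, which is the only time the cost varies, and the remaining particles travel in turn.

\begin{corollary}\label{cor:min}
Let $K\ge 2N+4$. Every sublevel set of $\cI$ in $\cU$ is polygonally connected, and in particular so is the set of global minimizers. A feasible point that is not a global minimizer is joined to a point of lower cost by a feasible chain of non-increasing cost, and it is not a strict local minimizer.
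\end{corollary}

The number seven cannot be lowered, and the word ``strict'' cannot be dropped.

\begin{proposition}\label{prop:examples}
Let $N\ge1$ and $K\ge 2N+4$.
\begin{enumerate}[(i)]
\item For all $d$ and $M$, there are data as in Section~\ref{sec:setting} and two feasible points such that every feasible polygonal chain with monotone cost between them has at least seven segments.
\item For $d=1$ and $M=2$, there are data as in Section~\ref{sec:setting} for which the particle problem has a local minimizer that is not global.
\end{enumerate}
\end{proposition}

\begin{remark}
In~\cite[Corollary~2]{ACE}, every local minimizer is said to be global. By part~(ii), this fails for general costs if non-strict local minimizers are included. Corollary~\ref{cor:min} is the form that follows from the theorem. We claim no priority for this distinction: as we recall it, the abstract of the journal version of~\cite{ACE} refers only to strict local minimizers.
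\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Of the assumptions on the data, the proof uses only that $\varphi_n$ and $\vartheta$ are real-valued and that $c$ takes values in $[0,+\infty]$.

\subsection{Two kinds of segments}

Each segment changes either the weights or the positions. The two facts below are immediate from \eqref{eq:constraints} and~\eqref{eq:cost}.
\begin{itemize}
\item[(w)] If $(W,Y)$ and $(W',Y)$ are feasible, so is the segment between them. Its cost at time $t\in[0,1]$ is $(1-t)\cI(W,Y)+t\,\cI(W',Y)$. Whether or not the two costs are finite, this is monotone in $t$, and it is constant if they are equal.
\item[(p)] If $(W,Y)$ is feasible and $Y'$ agrees with $Y$ on the support of $W$, then only weightless particles move along the segment from $(W,Y)$ to $(W,Y')$. This segment is therefore feasible and has constant cost.
\end{itemize}

\subsection{Construction of the path}

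\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $i=0,1$, write $Y_i=(X_i^k)_{1\le k\le K}$. Among the weights $V_i$ such that $(V_i,Y_i)$ is feasible and has cost $\cI(W_i,Y_i)$, choose one whose support $S_i$ has the fewest elements.

We claim that $\#S_i\le N+2$. Otherwise, some non-zero $z\in\R^K$ vanishing outside $S_i$ solves the $N+2$ linear equations
\[
\sum_{k\in S_i}z_k=0,\qquad \sum_{k\in S_i}z_k\varphi_n(X_i^k)=0\quad(1\le n\le N),\qquad \sum_{k\in S_i}z_k\,c(X_i^k)=0.
\]
(If the cost is infinite, pick $j\in S_i$ with $c(X_i^j)=+\infty$ and replace the last equation by $z_j=0$.) Changing $z$ to $-z$ if necessary, we have $\sum_k z_k\vartheta(X_i^k)\le0$. By the first equation $z$ has a negative entry, so there is a largest $t$ with $V_i+tz\in\R_+^K$. Then $(V_i+tz,Y_i)$ is feasible, with the same cost and a smaller support, a contradiction.

Thus $\#S_0+\#S_1\le K$, and the number of indices outside $S_0\cup S_1$ is
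\[
K-\#S_0-\#S_1+\#(S_0\cap S_1)\ \ge\ \#(S_0\cap S_1).
\]
We can therefore give each $k\in S_0\cap S_1$ its own spare index $k'\notin S_0\cup S_1$. Define
\begin{itemize}
\item $Z_0$ from $Y_0$, by moving each spare particle $k'$ to $X_0^k$;
\item $V$ from $V_0$, by transferring the whole weight of each $k\in S_0\cap S_1$ to $k'$;
\item $Z_1$ from $Z_0$, by moving each particle $k\in S_1$ to $X_1^k$.
\end{itemize}
Then $Z_i$ agrees with $Y_i$ on $S_i$ for $i=0,1$. The pairs $(V_0,Z_0)$ and $(V,Z_0)$ define the same measure. Finally, $V$ vanishes on $S_1$, and $Z_0$ agrees with $Z_1$ outside $S_1$. Hence each segment of the chain
\begin{align*}
(W_0,Y_0)&\wto(V_0,Y_0)\pto(V_0,Z_0)\wto(V,Z_0)\pto(V,Z_1)\\
&\wto(V_1,Z_1)\pto(V_1,Y_1)\wto(W_1,Y_1)
\end{align*}
has feasible ends and is of the kind indicated. The five vertices on the first line have cost $\cI(W_0,Y_0)$, and the three on the second have cost $\cI(W_1,Y_1)$. So the cost is monotone on the fifth segment and constant on the other six.
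\end{proof}

\section{Proofs of Corollary~\ref{cor:min} and Proposition~\ref{prop:examples}}\label{sec:complements}

\begin{proof}[Proof of Corollary~\ref{cor:min}]
A chain with monotone cost stays in every sublevel set that contains its ends. If $P\in\cU$ is not a global minimizer, apply Theorem~\ref{thm:main} to $P$ and a feasible point of lower cost. The cost is non-increasing along the resulting chain. Its first non-degenerate segment contains points other than $P$, arbitrarily close to $P$, whose cost is at most $\cI(P)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Fix a unit vector $e\in\R^d$ and let $E:=(e,\dots,e)\in(\R^d)^M$. Take
\[
\mu=\tfrac12(\delta_e+\delta_{-e}),\qquad \phi_n(x)=(e\cdot x)^n,\qquad \theta(r)=r^{2N},\qquad A=1.
\]
The growth condition holds with $C=1$ and $s=1/2$. Set
\[
W:=\Big(\frac12,\frac1{2(K-1)},\dots,\frac1{2(K-1)}\Big),\qquad Y:=(E,-E,\dots,-E).
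\]
Both $(W,Y)$ and $(W,-Y)$ define the measure $\frac12(\delta_E+\delta_{-E})$, so both are feasible.

\medskip

(i) Let $c(X)=|X-E|^2\,|X+E|^2$. Suppose that a feasible chain with monotone cost has vertices $P_0=(W,Y),P_1,\dots,P_6=(W,-Y)$, repetitions being allowed. The cost vanishes at both ends, hence everywhere. All the mass therefore lies on $\{E,-E\}$ at all times, and the constraint for $n=1$ puts mass $1/2$ on each of the two points.

A particle with positive weight at one end of a segment has positive weight in its interior. Its position is then an affine function with values in $\{E,-E\}$, so it does not move along that segment.

In particular, no particle moves between $P_0$ and $P_1$, and those with positive weight at $P_2$ do not move between $P_1$ and $P_2$ either. At $P_2$, the mass on $E$ is thus carried by particle~$1$, the only one that started there. It follows that particle~$1$ is still at $E$ at the vertex $P_3$. The same argument, run backwards from $P_6$, places it at $-E$ at that vertex, a contradiction.

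\medskip

(ii) Let $d=1$, $M=2$ and $e=1$, and take the truncated Coulomb cost
\[
c(x_1,x_2)=\frac{1}{\max(1,|x_1-x_2|)}.
\]
Since $c=1$ near $E$ and $-E$, every feasible point close to $(W,Y)$ has cost $1$. So $(W,Y)$ is a local minimizer. Placing all the particles at $(1,-1)$ gives a feasible point of cost $1/2$.
\end{proof}

\end{document}
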